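# A Phase Transition from Clusters to Parts in Shifted-Log Poisson NMF of Fine-Grained Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson non-negative matrix factorization (NMF) with the shifted log link has a tuning parameter, $c$, that moves the model from additive to nearly multiplicative. Empirically, large $c$ gives cluster-like fits, while small $c$ gives modular fits with higher likelihood. Here we derive these trends for the global maximum likelihood fit to "fine-grained" data, in which nearly all counts fall in many small sample-by-feature blocks. When the features have a common mean count $\mu$ and the number of factors $K\ge2$ is fixed, the distribution of the fitted loadings converges to a law that depends only on $K$ and $c/\mu$. This law is a hard clustering exactly when $c\ge K\mu/\rho_*$, where $\rho_*\approx4.717$. Below this threshold, the limiting log-likelihood increases strictly as $c$ decreases. The law approaches a sparse binary code when $K$ and $K\mu/c$ grow with $\log(K\mu/c)=o(K)$. For fixed $K$ and $c\to0$, it becomes uniform on the positive part of a sphere. Thus the link alone can create both clusters and modules.

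## 1 Introduction

Non-negative matrix factorization (Lee and Seung, 1999) summarizes an $n\times p$ data matrix by non-negative loadings $\mathbf L$ and factors $\mathbf F$, each with $K$ columns. Analysts read the pattern of the loadings as a finding about the data. If each sample uses one factor, they see clusters. If each sample combines several, they see shared "parts".

Weine et al. (2026) showed that, for counts, this pattern depends strongly on the link function. Their "log1p NMF" model has Poisson rates
$$\lambda_{ij}=c\{\exp(\mathbf l_i\cdot\mathbf f_j)-1\},\tag{1}$$
and becomes standard Poisson NMF, after rescaling, as $c\to\infty$. They found that lowering $c$ turns cluster-like fits into modular ones, reduces sparsity, and often raises the likelihood. They proved an upper bound on sparsity and a comparison of expressivity for $K=2$, and left open the analysis of the maximum likelihood estimate as a function of $c$.

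We carry out this analysis for data with much more structure than $K$ factors can resolve, such as many cell types or a finely resolved trajectory. There are three main results, stated first for features with a common mean.

First, the non-convex likelihood reduces to a strictly concave problem over probability measures, whose solution is the limiting distribution of the loadings. Second, this solution stops being a clustering at an explicit value of $c$, below which the likelihood is strictly monotone in $c$. Third, we identify the solution for large $K$ and for small $c$. We also give versions of the threshold and of the large-$K$ result that allow unequal feature means, the latter with a shared background as well.

Much NMF theory asks when a true factorization can be recovered (e.g., Donoho and Stodden, 2003). Our question is closer to that of Novembre and Stephens (2008), who showed that principal components of spatial data take generic shapes that invite over-interpretation. We know of no earlier limit law or threshold for log1p NMF.

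## 2 Log1p NMF for fine-grained data, and connections to existing results

Let $\mathbf Y$ have positive row and column sums and total $N$. Write $P_{ij}=y_{ij}/N$, with row sums $r_i$ and column sums $q_j$. The mean count of feature $j$ is $\mu_j=Nq_j/n$. Following Weine et al. (2026), we fit $y_{ij}\sim\text{Poisson}(s_i\lambda_{ij})$ with size factors $s_i=nr_i$ and $\mathbf l_i,\mathbf f_j\in\mathbb R^K_{\ge0}$. Their scaling constant $\alpha_c$ is absorbed into $\mathbf L$. Put
$$\phi(b)=e^b-1,\qquad \gamma_j=c/\mu_j,\qquad z_{ij}=\gamma_j\,\phi(\mathbf l_i\cdot\mathbf f_j).$$
The log-likelihood per count, relative to the independence fit $Nr_iq_j$, is the *gain*
$$G(\mathbf L,\mathbf F)=\sum_{ij}P_{ij}\log z_{ij}-\sum_{ij}r_iq_jz_{ij}+1.\tag{2}$$
For standard Poisson NMF, (2) holds with $z_{ij}=\mathbf l_i\cdot\mathbf f_j$ after absorbing $\mu_j$ into $\mathbf f_j$.

We scale columns so that $\sum_ir_il_{ik}=\sum_jq_jf_{jk}$, setting both columns to zero if either is zero. The distributions of the loadings and factors are $\nu_L=\sum_ir_i\delta_{\mathbf l_i}$ and $\nu_F=\sum_jq_j\delta_{\mathbf f_j}$. A sequence of fits is *near-optimal* if $G\ge\sup G-o(1)$. This includes maximum likelihood fits.

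### 2.1 Fine-grained data

An *$\varepsilon$-partition* divides the rows into groups $I_1,\dots,I_M$ and the columns into groups $J_1,\dots,J_M$, with $\sum_{i\in I_m}r_i\le\varepsilon$ for every $m$. Its *retained fraction* is the share of counts in the blocks $I_m\times J_m$. A sequence of matrices is *fine-grained* if it has $\varepsilon$-partitions with $\varepsilon\to0$ and retained fraction tending to $1$.

Here are two examples, with $n=p\to\infty$ and mean rate $\mu$.

* **Many types.** There are $M\to\infty$ equally common types, each expressing only its own $p/M$ features, at equal rates. This is a standard Poisson NMF model with no shared parts.
* **A continuous cycle.** Let $\theta_i=2\pi i/n$ and $\lambda_{ij}\propto\phi(\beta\{2+\cos(\theta_i-\theta_j)\})$, with $\beta\to\infty$. This is a three-factor log1p NMF model with no clusters. Short arcs give the partitions.

In both cases, Poisson samples have the required partitions, and $\mu_j\to\mu$ uniformly, with probability tending to one.

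### 2.2 Connections with existing results

NMF has been related to clustering through orthogonality constraints (Ding et al., 2005), which we do not impose. For unit-norm embeddings without sign constraints, Wang and Isola (2020) and Lu and Steinerberger (2022) obtained the uniform law on the sphere from exponential losses. We borrow their use of a positive definite kernel. Wang et al. (2024) found one-hot optima for a non-negative contrastive loss with as many features as classes. Elhage et al. (2022) studied transitions between dedicated and shared coordinates in small neural networks.

Our optimality condition is the usual one for concave functionals of a measure (Lindsay, 1983). The functional $Q$ below is the $\chi^2$-divergence of a Gaussian mixture from the standard Gaussian. Sparse two-point priors are the classical way to make it small (Baraud, 2002; Ingster and Suslina, 2003), and we use that construction in Theorems 4 and 7.

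## 3 Results

### 3.1 A limit law for the loadings

For a probability measure $\nu$ on $\mathbb R^K_{\ge0}$, define
$$Q(\nu)=\iint\phi(x\cdot x')\,d\nu(x)\,d\nu(x'),\qquad \mathcal G(\nu)=\int\log\{\gamma\phi(|x|^2)\}\,d\nu-\gamma Q(\nu)+1.$$
Here $|\cdot|$ is the Euclidean norm, and $\mathcal G=-\infty$ when $Q=\infty$.

**Theorem 1.** *Fix $K\ge1$ and $\gamma>0$.*

*(a) $\mathcal G$ has a unique maximizer $\nu_{K,\gamma}$, which is invariant under permutations of the coordinates. Write $V(K,\gamma)$ for the maximum.*

*(b) For any data with all $\gamma_j=\gamma$, every fit has $G\le V(K,\gamma)$.*

*(c) For fine-grained data with $\max_j|\gamma_j-\gamma|\to0$, we have $\sup G\to V(K,\gamma)$. For any near-optimal fits, $\nu_L$ and $\nu_F$ converge to $\nu_{K,\gamma}$, weakly and in all moments.*

**Proof.** See Appendix A.1.

Non-negativity is what makes the problem tractable. It lets us replace the pair $(\mathbf l_i,\mathbf f_j)$ by its coordinatewise geometric mean without lowering the objective. The two examples above have the same limit, although they were generated in opposite ways. The theorem also applies to arbitrary feature means if feature $j$ is given its own shift $c_j=\gamma\mu_j$.

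### 3.2 The transition from clusters to parts

Let $b_*$ be the largest $b>0$ for which
$$d(b,a):=\log\frac{\phi(2a^2b)}{\phi(b)}+2-\frac{4\phi(ab)}{\phi(b)}\le0\quad\text{for all }a\in[2^{-1/2},1],\tag{3}$$
and put $\rho_*=\phi(b_*)$. Numerically, $\rho_*\approx4.717$. The proofs use only the definition and bounds established in Appendix A.2.

**Theorem 2.** *Let $K\ge2$, and let $e_1,\dots,e_K$ be the coordinate vectors.*

*(a) If $K/\gamma\le\rho_*$, then $\nu_{K,\gamma}$ is uniform on the $K$ points $\sqrt{\log(1+K/\gamma)}\,e_k$, and $V(K,\gamma)=\log K$.*

*(b) If $K/\gamma>\rho_*$, then $V(K,\gamma)>\log K$, and $\nu_{K,\gamma}$ gives positive mass to vectors with at least two non-zero coordinates.*

*(c) For standard Poisson NMF, $G\le\log K$ for all data. For fine-grained data with any feature means, $\sup G\to\log K$, and for near-optimal fits $\nu_L$ converges weakly to the uniform law on the points $\sqrt K e_k$.*

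**Proof.** See Appendix A.2.

In a clustered fit, the mean count within a cluster is $K\mu$. The fit therefore becomes modular when this count exceeds about $4.717c$, for every $K\ge2$. For larger $c$, even the continuous cycle is cut into $K$ hard clusters of equal mass.

### 3.3 Impact of $c$ on the log-likelihood

**Theorem 3.** *For every $K\ge2$, the function $\gamma\mapsto V(K,\gamma)$ is continuous, and strictly decreasing on $(0,K/\rho_*]$.*

**Proof.** See Appendix A.3.

For fine-grained data with a common feature mean, the limiting profile likelihood is thus flat for $c\ge K\mu/\rho_*$ and rises as $c$ falls below this value. This holds even in the many-types example, where the true model is additive.

### 3.4 Impact of $c$ on sparsity

Let $\tau\approx1.594$ be the positive root of $\tau=2(1-e^{-\tau})$. For $x\in\mathbb R^K_{\ge0}$, obtain $\bar x$ by rounding each coordinate to the nearer of $0$ and $\sqrt\tau$, with ties rounded up. Let $\|\bar x\|_0$ count its non-zero entries. A sequence of laws is *asymptotically binary with weight $w$* if
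$$\mathbb E\|\bar x\|_0\sim w,\qquad \mathbb E\|x-\bar x\|_1+\mathbb E|x-\bar x|^2=o(w).$$

**Theorem 4.** *Let $K\to\infty$ and $\rho=K/\gamma\to\infty$, with $\log\rho=o(K)$. Define $w>0$ and $A$ by*
$$we^{A}=\rho e^{-\tau},\qquad A=\phi(\tau)w^2/K.\tag{4}$$
*Then $\nu_{K,\gamma}$ is asymptotically binary with weight $w$, and*
$$V(K,\gamma)=\log\gamma+\tau w-\gamma\phi(A)+o(w).$$

**Proof.** See Appendix A.4.

A sample uses about $w$ parts on average, and $w$ increases as $c$ decreases. When row totals are equal, Theorem 1 shows that the sparsity of a column of $\mathbf L$, in the sense of Hoyer (2004), tends to $1-\mathbb Ex_1/(\mathbb Ex_1^2)^{1/2}$. This equals $1-\sqrt{1/K}$ in the clustered phase and $1-(1+o(1))\sqrt{w/K}$ in Theorem 4.

For very small $c$, the discrete structure disappears. Let $\Sigma_+$ be the non-negative part of the unit sphere $\Sigma\subset\mathbb R^K$, with surface area $|\Sigma_+|$.

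**Theorem 5.** *Fix $K\ge2$ and let $T=\log(1/\gamma)\to\infty$. Under $\nu_{K,\gamma}$, the vector $x/\sqrt T$ converges in law to the uniform distribution on $\Sigma_+$, and*
$$V(K,\gamma)=\frac{K-1}2\log\frac T{2\pi}+\log|\Sigma_+|+o(1).$$

**Proof.** See Appendix A.5.

### 3.5 Unequal feature means and shared background

The threshold extends to a common shift and several expression levels.

**Corollary 6.** *Fix $c$ and $K\ge2$. Consider fine-grained data whose features form a fixed number of strata. Suppose that all features in stratum $s$ have the fixed mean $\mu^{(s)}$, and that every row puts the same fixed fraction $\pi_s>0$ of its counts in that stratum.*

*If $K\max_s\mu^{(s)}\le\rho_*c$, near-optimal loadings converge, after rescaling columns, to a hard clustering with equal masses. If $K\min_s\mu^{(s)}>\rho_*c$, then $\liminf\sup G>\log K$, which exceeds the gain of every hard clustering.*

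**Proof.** See Appendix A.6.

Binary structure at large $K$ needs less. Only a positive fraction of the counts must lie in small blocks.

**Theorem 7.** *Fix $\sigma\in(0,1]$ and $C\ge1$, and let $K\to\infty$. Suppose that $1/C\le\gamma_j\le C$, and that the data have $\varepsilon$-partitions with $\varepsilon\le\exp(-\sqrt{K\log K})$, retained fraction tending to $\sigma$, and*
$$\sum_{(i,j)\text{ outside the blocks}}P_{ij}\log\frac{P_{ij}}{r_iq_j}\le C.\tag{5}$$
*Put $w=\sqrt{K\log K/(2\phi(\tau))}$. Then*
$$\sup G\sim\sigma\tau w\approx0.569\,\sigma\sqrt{K\log K}.$$
*For any fits with $G\sim\sup G$, draw $(i,j)$ from the blocks with probability proportional to $y_{ij}$. The law of $(\sqrt{l_{ik}f_{jk}})_{k\le K}$ is asymptotically binary with weight $w$.*

**Proof.** See Appendix A.7.

Condition (5) permits any background whose entries are at most a constant times the independence fit. Within the blocks, a typical active part multiplies $\lambda_{ij}+c$ by about $e^\tau\approx4.92$, whatever $\sigma$ and $c$ are. On the same data, standard Poisson NMF gains at most $\log K$.

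## 4 Discussion

On fine-grained data with a common feature mean, whether log1p NMF finds clusters or parts is decided by the single number $K\mu/c$. Clusters appear in a continuum, and shared parts appear among types with no features in common. Indeed, our proofs obtain near-optimal fits by assigning loading vectors to blocks at random. The overall pattern of a loadings plot is therefore not sufficient evidence of either kind of structure.

The threshold suggests comparing fits on both sides of $c=K\mu/4.717$. For the pancreas data of Weine et al. (2026), with $K=13$ and $\mu\approx0.674$, this value is about $1.9$, and they report a modular fit at $c=1$. For their BBC data, with $K=10$ and $98\%$ zeros, any mean count from $0.02$ to $0.4$ places it between $0.001$ and $1$. There they report a modular fit at $c=0.001$ and a fit resembling standard NMF at $c=1$. These datasets do not satisfy our assumptions, so the agreement is only suggestive.

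Our results concern global optima, which an algorithm may not find. They do not explain the small likelihood gains seen in simulations with an additive truth and the correct $K$, or the observed trend in factor correlations. We have also shown that sparsity increases with $c$ only to leading order for large $K$. Whether it does so for every $K$ remains open.

## Appendix A. Derivations and proofs

Let $h(b)=b\phi'(b)/\phi(b)=b/(1-e^{-b})$, with $h(0)=1$. We use two elementary facts.

**(F1)** The function $h$ is strictly increasing and $h(b)/b$ is decreasing. Hence $\log\phi$ is concave. Also, $\phi(sb)/\phi(b)$ is non-decreasing in $b$ for $s\ge1$ and non-increasing for $s\le1$.

**(F2)** The function $\phi(u)/u^2$ has positive second derivative on $u>0$. Its minimum is at $\tau$, where $h(\tau)=2$.

### A.1 Proof of Theorem 1

For a multi-index $\alpha$, put $M_\alpha(\nu)=\int x^\alpha d\nu$. Expanding the exponential gives $Q(\nu)=\sum_{\alpha\ne0}M_\alpha(\nu)^2/\alpha!$. Therefore, when $\mathcal G(\nu)$ and $\mathcal G(\nu_0)$ are finite,
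$$\mathcal G(\nu)-\mathcal G(\nu_0)=\int\Psi\,d(\nu-\nu_0)-\gamma\sum_{\alpha\ne0}\frac{\{M_\alpha(\nu)-M_\alpha(\nu_0)\}^2}{\alpha!},\tag{6}$$
where $\Psi(x)=\log\phi(|x|^2)-2\gamma\int\phi(x\cdot x')\,d\nu_0(x')$.

**Lemma 8.** *Let $(l,f)$ be a finitely supported random pair of non-negative vectors, and let $f'$ be an independent copy of $f$. Let $\nu$ be the law of $x=(\sqrt{l_kf_k})_k$. Then $l\cdot f=|x|^2$ and $\mathbb E\phi(l\cdot f')\ge Q(\nu)$. If $\mathbb El=\mathbb Ef$, then*
$$\mathbb E\phi(l\cdot f')\ge Q(\nu)+\Delta,\qquad\Delta=\tfrac14\sum_k(\mathbb E|l_k-f_k|)^2.$$

**Proof.** We have $\mathbb E\phi(l\cdot f')=\sum_{\alpha\ne0}\mathbb El^\alpha\,\mathbb Ef^\alpha/\alpha!$, and Cauchy–Schwarz gives $\mathbb El^\alpha\,\mathbb Ef^\alpha\ge M_\alpha(\nu)^2$. When the means agree, the linear terms supply $\Delta$, because
$$(\mathbb E|l_k-f_k|)^2\le\mathbb E(\sqrt{l_k}-\sqrt{f_k})^2\;\mathbb E(\sqrt{l_k}+\sqrt{f_k})^2=4\{\mathbb El_k\,\mathbb Ef_k-(\mathbb Ex_k)^2\}.\qquad\blacksquare$$

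*Part (a).* The terms $\alpha=2e_k$ give $Q\ge(\int|x|^2d\nu)^2/(2K)$. Since $\log\phi(b)\le b$,
$$\mathcal G\le\log\gamma+1+\sqrt{2KQ}-\gamma Q.\tag{7}$$
So $\mathcal G$ is bounded above, and $Q$ is bounded along any maximizing sequence. Each moment is then bounded too. Every subsequence therefore has a further subsequence that converges weakly and in all moments.

Along such a subsequence, $Q$ is lower semicontinuous. Also $\log\phi(|x|^2)=|x|^2+\log(1-e^{-|x|^2})$, and the last term is non-positive and upper semicontinuous. Hence the limit is a maximizer.

If two maximizers had different moments, their average would do better, since $Q$ is a sum of squares of moments. Moments determine the law, because $\int e^{u\cdot x}d\nu\le\sqrt{1+Q}\,e^{|u|^2/2}<\infty$. The maximizer is thus unique, and hence permutation invariant. Every maximizing sequence converges to it.

*Part (b).* Apply Lemma 8 to $(\mathbf l_i,\mathbf f_j)$ with $(i,j)\sim P$.

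*Part (c).* Let $\nu$ be supported on finitely many strictly positive vectors. Draw one vector independently from $\nu$ for each block, and give it to all rows and columns of that block. All $z_{ij}$ then lie in a fixed compact subset of $(0,\infty)$. The blocks have $P$-mass $1-o(1)$ and $(r\otimes q)$-mass at most $\varepsilon$, so the expected gain tends to $\mathcal G(\nu)$.

Such laws come arbitrarily close to the maximum. To see this, cap each coordinate of $x\sim\nu_{K,\gamma}$ at a large constant, which changes $\mathcal G$ little by monotone convergence. Then round strictly upward on a fine grid, which raises the logarithmic term and changes $Q$ little. Hence $\liminf\sup G\ge V$.

Now take near-optimal fits, with $\nu$ and $\Delta$ as in Lemma 8. Their gains are bounded below, so the argument for (7) bounds both $Q(\nu)$ and $\mathbb E\phi(l\cdot f')$. It follows that
$$G\le\mathcal G(\nu)-\gamma\Delta+o(1).$$
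Thus $G\to V$, $\nu\to\nu_{K,\gamma}$ and $\Delta\to0$. Since $x_k$ lies between $l_k$ and $f_k$, both $\nu_L$ and $\nu_F$ converge to $\nu_{K,\gamma}$, weakly and in first moments.

The limiting means are positive, by permutation invariance. For each integer $m\ge1$,
$$\mathbb El_k^m\,(\mathbb Ef_k)^m\le m!\,\mathbb E\phi(l\cdot f'),$$
and likewise with $l$ and $f$ exchanged. All moments are therefore bounded, and so they converge. $\blacksquare$

### A.2 Proof of Theorem 2

*The threshold is well defined.* By (F1), $d(b,a)$ is non-decreasing in $b$ for $a\in[2^{-1/2},1]$. For $b\le\tau$, (F2) gives $\phi(ab)/\phi(b)\ge a^2$. Concavity of $\log\phi$ then gives
$$d(b,a)\le\{h(b)-2\}(2a^2-1)\le0.$$
At $b=\log6$ and $ab=\log4.5$, direct evaluation gives $d>0.03$. Hence (3) holds exactly on an interval $(0,b_*]$, with
$$\tau\le b_*<\log6.\tag{8}$$

*The optimality condition.* Put $\rho=K/\gamma=\phi(b)$, and let $\nu_0$ be uniform on the points $\sqrt b\,e_k$. Then $\mathcal G(\nu_0)=\log K$. At $x=\sqrt b\,\mathbf a$,
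$$\Psi(x)-\int\Psi\,d\nu_0=D(\mathbf a):=\log\frac{\phi(b|\mathbf a|^2)}\rho+2-\frac2\rho\sum_k\phi(ba_k).$$
By (6), $\nu_0$ is optimal if $D\le0$ everywhere. If $D(\mathbf a)>0$, moving a small mass to $\sqrt b\,\mathbf a$ increases $\mathcal G$.

*Reduction to equal coordinates.* Maximize $D$ with $|\mathbf a|$ fixed. This minimizes $\sum_ke^{\sqrt{t_k}}$, where $t_k=(ba_k)^2$ and $\sum_kt_k$ is fixed. Suppose that two positive values $u<v$ occur among the $ba_k$. The first- and second-order conditions for a transfer between the corresponding $t_k$ are
$$\frac{e^u}u=\frac{e^v}v,\qquad\frac{v-1}{v^2}\ge\frac{1-u}{u^2}.$$
The first says that the logarithmic mean of $u$ and $v$ is $1$, so $u<1<v$ and $uv<1$. Then $(1-u)/u^2>v(v-1)>(v-1)/v^2$, a contradiction.

It therefore suffices to consider vectors with $w$ coordinates equal to $a>0$ and the rest zero:
$$D_w(a)=\log\frac{\phi(wa^2b)}\rho+2-\frac{2w\phi(ab)}\rho.$$

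*The cases $w=1$ and $a\ge1$.* We have
$$aD_w'(a)=2h(wa^2b)-2w\frac{\phi(ab)}{\phi(b)}h(ab).$$
For $a\ge1$ this is non-positive, since $h(wa^2b)\le wa\,h(ab)$ and $\phi(ab)\ge a\phi(b)$. For $w=1$ and $a\le1$, both inequalities reverse. Hence $D_1\le D_1(1)=0$ for every $b$. It remains to treat $w\ge2$ and $a\le1$, assuming $b\le b_*$.

*The case $wa^2\le1$.* We claim that
$$w\,\phi(u/\sqrt w)\ge\phi(u)\qquad(0<u\le\log6).\tag{9}$$
By (F1) it is enough to take $u=\log6$. By (F2) it is then enough to take $w=2$, where the left side exceeds $5.1$ and the right side is $5$. Taking $u=\sqrt w\,ab$ gives $D_w(a)\le D_1(\sqrt w\,a)\le0$.

*The case $wa^2\ge1$.* For $w=2$ this is (3). For $w\ge3$, (F1) shows that $D_w(a)$ is non-decreasing in $b$, so we may take $b=\log6$ and $\rho=5$. Put $u=ab$ and $s=w\phi(u)/5$. Then $s\ge1$ by (9), and $D_w(a)\le0$ is equivalent to
$$wu^2\le\log6\cdot\log(1+5e^{2s-2}).\tag{10}$$
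Apply $\log(1+e^y)\ge\theta y-\theta\log\theta-(1-\theta)\log(1-\theta)$ with $\theta=0.968$. This shows that the right side of (10) is at least $3.468s-0.424$.

If $u\le1$, then (F2) gives $wu^2\le5s/(e-1)\le2.91s$, which suffices. If $u>1$, we use the concavity of $\log^2(1+z)$ on $z\ge e-1$. Its tangent at $z=3$, evaluated at $z=5s/w$, gives
$$wu^2\le3.466s-0.157w\le3.466s-0.471.$$
This proves (10), and part (a).

*Part (b).* If $b>b_*$, then $D_2$ is positive somewhere, so $V>\log K$. A law supported on the coordinate axes has $\mathcal G\le\log K$, by (6) and $D_1\le0$.

*Part (c).* Keep only the linear terms in Lemma 8. With $R=\|x\|_1/\sqrt K$,
$$\begin{aligned}G+\Delta&\le\mathbb E\log|x|^2-\sum_k(\mathbb Ex_k)^2+1\\&=\log K-\mathbb E\log\frac{\|x\|_1^2}{|x|^2}-2\,\mathbb E(R-1-\log R)-\sum_k(\mathbb Ex_k-K^{-1/2})^2.\end{aligned}$$
All three subtracted terms are non-negative, so $G\le\log K$. The random assignment of Appendix A.1, with atoms close to $\sqrt Ke_k$, shows that $\sup G\to\log K$.

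For near-optimal fits, $\Delta$ and the three terms tend to zero. The first two force $x$ to approach the set $\{\sqrt Ke_k\}$ in probability. By the third, each limiting mass is at most $1/K$, and so equals $1/K$. $\blacksquare$

### A.3 Proof of Theorem 3

The function $V-\log\gamma$ is a maximum of affine functions of $\gamma$. It is therefore convex, and $V$ is locally Lipschitz, with $\gamma\,\partial V/\partial\gamma=1-\gamma Q(\nu_{K,\gamma})$ almost everywhere. It suffices to prove that $\gamma Q(\nu_{K,\gamma})>1$ when $K/\gamma>\rho_*$.

Write $\nu=\nu_{K,\gamma}$ and
$$\lambda(x,x')=\gamma\phi(x\cdot x'),\qquad U(x)=\int\lambda(x,x')\,d\nu(x'),\qquad\bar U=\int U\,d\nu.$$
Suppose that $\bar U\le1$. Abbreviate $h_x=h(|x|^2)$ and $H=h(x\cdot x')$.

*Optimality conditions.* Apply (6) at $\nu$ to mixtures of $\nu$ with a point mass. This shows that $\nu$-almost every $x$ maximizes $\Psi$. The value and radial derivative of $\Psi$ at these points give
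$$U(x)-1=\frac12\log\frac{\phi(|x|^2)}{\phi(b_0)},\qquad\int\lambda H\,d\nu(x')=h_x,\tag{11}$$
where $\gamma\phi(b_0)=e^{V+1-\bar U}\ge K$. By (8), $b_0>\tau$, so $h_0:=h(b_0)>2$. Call $x$ *light* if $U(x)<1$ and *heavy* if $U(x)>1$. We show that heavy points more than compensate for light ones.

*Bounds on $h$.* Direct calculation gives
$$\frac{dh}{d\log\phi}=\frac{d\log h}{d\log b}=1-\frac b{\phi(b)}.\tag{12}$$
This is increasing and less than $1$. It is also at most $h/3$, because
$$be^b-3\{\phi(b)-b\}\ge b(1-b/2+b^3/24)>0.$$
Convexity of $\log h$ in $\log b$ gives $1\le H\le\sqrt{h_xh_{x'}}$.

Let $x$ be light, and put $v=1-U(x)\in(0,1]$ and $\kappa=1+3h_0/8$. We claim that
$$h_x\ge h_0(1-v/3)^2,\qquad h_x\ge\kappa(1-v/3).\tag{13}$$
By (11) and (12), $h_x\ge h_0e^{-2v/3}$, which gives the first inequality. It also gives $h_x\ge\frac34h_0(1-v/3)$, and hence the second inequality when $h_0\ge8/3$.

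For $2\le h_0\le8/3$, use the convexity of $h$ in $\log\phi$ and its tangent at $b=\log2$. Since $\log\phi(b_0)\ge\log\phi(\tau)+h_0-2$, this gives
$$h_x\ge1.805+0.306(h_0-2)-0.614v.$$
The right side is at least $\kappa(1-v/3)$ at $v=0$ and at $v=1$, and hence in between. This proves (13).

*Comparison of light and heavy points.* For light $x$, define $Z=(1-v/3)H/h_x$. By (11),
$$\int\lambda\,(Z-1)\,d\nu(x')=\tfrac23\{1-U(x)\}.\tag{14}$$
By (13), $H\ge\kappa Z$ and $Z\le W:=\sqrt{h_{x'}/h_0}$. In particular, $Z\le1$ unless $x'$ is heavy.

Let $x'$ be heavy, and put $u=U(x')-1$. The function $(z-1)/(\kappa z-1)$ increases on $z\ge1$, so
$$Z-1\le(H-1)\frac{W-1}{\kappa W-1}.$$
The right side is non-negative for every $x$. Hence (11) gives
$$\int_{\text{light}}\lambda\,(Z-1)\,d\nu(x)\le(h_0W^2-1-u)\frac{W-1}{\kappa W-1}<\tfrac23u.\tag{15}$$
To verify the last step, note that $u>h_0(W^2-1)/2$ by (11) and (12). After this substitution it suffices that
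$$(2\kappa-3)W^2+(2\kappa-2)W-5+6/h_0\ge0.$$
The left side increases in $W$, and equals $3(h_0-2)^2/(2h_0)$ at $W=1$.

Integrating (14) and (15) gives
$$\int_{\text{light}}(1-U)\,d\nu\le\int_{\text{heavy}}(U-1)\,d\nu,$$
with strict inequality if heavy points have positive mass. As $\bar U\le1$, there is no heavy mass, and so no light mass.

Thus $|x|^2=b_0$ and $U=1$ almost everywhere. By (11), $H=h_0$ for almost every pair with $\lambda>0$. Any two points of the support are therefore equal or orthogonal. So $\nu$ has at most $K$ atoms, each of mass $1/\{\gamma\phi(b_0)\}$, and $V=\log\{\gamma\phi(b_0)\}\le\log K$. This contradicts Theorem 2(b). $\blacksquare$

### A.4 Proof of Theorem 4

The assumptions and (4) give $w\to\infty$ and $w/K\to0$. Since $\tau=2e^{-\tau}\phi(\tau)$, they also give $\gamma Ae^A=\tau w/2$. Put
$$\mathcal R(\nu)=\int|x|^2d\nu-\gamma Q(\nu),\qquad\mathcal R_*=\tau w-\gamma\phi(A).$$

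**Lemma 9.** *Under the assumptions of Theorem 4, any sequence of laws with $\mathcal R(\nu)\ge\mathcal R_*-o(w)$ has $\mathcal R(\nu)=\mathcal R_*+o(w)$ and is asymptotically binary with weight $w$.*

**Proof.** Write $a=\sqrt\tau$ and
$$\omega(u)=\min\{\tau\phi(au)/\phi(\tau),\;2u^2+u\}.$$
By (F2), there is a constant $c_1>0$ such that
$$\omega(u)-u^2\ge\begin{cases}c_1u,&0\le u<a/2,\\c_1(u-a)^2,&u\ge a/2.\end{cases}\tag{16}$$

Fix $\zeta>0$ and put $\eta=\zeta w/K$. Let $\xi$ equal $a$ with probability $\eta$, half the absolute value of a standard Gaussian with probability $\eta^2$, and $0$ otherwise. For an independent copy $\xi'$,
$$\mathbb Ee^{\xi\xi'}=1+\eta^2\phi(\tau)+O(\eta^3).$$
Moreover, uniformly in $u\ge0$,
$$\log\mathbb Ee^{u\xi}\ge(1-o(1))\,\eta\,\phi(\tau)\,\omega(u)/\tau.\tag{17}$$
For $u^2\le32\log(1/\eta)$, this follows from $\mathbb Ee^{u\xi}\ge1+\eta\phi(au)$, since $\eta\phi(au)\to0$ uniformly. For larger $u$, it follows from $\mathbb Ee^{u\xi}\ge\eta^2e^{u^2/8}\ge e^{u^2/16}$.

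Let $\nu_1$ be the law of $K$ independent copies of $\xi$. Cauchy–Schwarz in the moment expansion gives
$$\Big(\iint e^{x\cdot x'}d\nu(x)\,d\nu_1(x')\Big)^2\le\{1+Q(\nu)\}\{1+Q(\nu_1)\}.$$
Put $y=\int\sum_k\omega(x_k)\,d\nu/(\tau w)$ and $y_0=\int|x|^2d\nu/(\tau w)$, so that $y_0\le y$. Jensen's inequality and (17) give
$$\log\{1+Q(\nu)\}\ge A\{2(1-o(1))\zeta y-\zeta^2-o(1)\}.$$
By convexity, $Q\ge\phi(A)+e^A\{\log(1+Q)-A\}$. Hence
$$\frac{\mathcal R(\nu)-\mathcal R_*}{\tau w}\le y_0-(1-o(1))\zeta y+\frac{\zeta^2-1}2+o(1).$$

Taking $\zeta=2$ shows that $y$ is bounded. Along a subsequence on which $y$ and $y_0$ converge, pass to the limit and take the infimum over $\zeta$. The right side becomes $-(y-y_0)-(y-1)^2/2$. The left side is at least $-o(1)$, so it tends to zero and $y,y_0\to1$.

By (16), $\mathbb E|x-\bar x|^2=o(w)$. Hence $\tau\,\mathbb E\|\bar x\|_0\sim\mathbb E|x|^2\sim\tau w$. Coordinates below $a/2$ contribute $o(w)$ to $\mathbb E\|x-\bar x\|_1$ by (16). The others contribute $o(w)$ by Cauchy–Schwarz. $\blacksquare$

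Now let $x=\sqrt\tau\,\mathbf 1_S$, where $S$ is a uniformly random subset of $\{1,\dots,K\}$ of size $m$. For an independent copy $S'$,
$$\mathbb Ee^{\tau|S\cap S'|}\le\sum_{d=0}^m\binom md\phi(\tau)^d\Big(\frac mK\Big)^d\le\exp\{\phi(\tau)m^2/K\}.\tag{18}$$
Taking $m=\lfloor w\rfloor$ gives $V\ge\log\gamma+\mathcal R_*-O(1)$. Since $\mathcal G\le\log\gamma+1+\mathcal R$, Lemma 9 applies to $\nu_{K,\gamma}$ and proves the theorem. $\blacksquare$

### A.5 Proof of Theorem 5

Put $v=|\Sigma_+|(T/2\pi)^{(K-1)/2}$ and $R^2=T+\log v$, so that $\gamma e^{R^2}=v$. Let $\pi_0$ be surface measure on $\Sigma$ divided by $|\Sigma_+|$. For continuous $\psi>0$ on $\Sigma$, define
$$U_\psi(x)=\gamma\int_\Sigma e^{Rx\cdot\theta'}\psi(\theta')\,d\pi_0(\theta').$$
Write $\theta=x/|x|$ and $y=R(|x|-R)$. For fixed $B$, Laplace's method gives, uniformly in $\theta$ and in $y\ge-B$,
$$U_\psi(x)=e^y\Big(\frac T{R^2+y}\Big)^{(K-1)/2}\{\psi(\theta)+o(1)\}.\tag{19}$$
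Taking $\psi=1$ shows that the uniform law on $R\Sigma_+$ has $\gamma Q\le1+o(1)$. Hence $V\ge\log v-o(1)$.

For the upper bound, the kernel $e^{x\cdot x'}$ is positive definite. Comparing $\nu$ with the measure $\psi\,d\pi_0$ placed on $R\Sigma$ gives
$$\gamma\{1+Q(\nu)\}\ge2\int U_\psi\,d\nu-\int_\Sigma\psi^2d\pi_0-o(1).$$
Since $|x|^2-R^2=2y+y^2/R^2$,
$$\mathcal G(\nu)-\log v\le\int\{2y+y^2/R^2-2U_\psi\}\,d\nu+\int_\Sigma\psi^2d\pi_0+1+o(1).$$

We bound the expression in braces in three ranges.

* If $|y|\le B$, it is at most $-2\log\psi(\theta)-2+o(1)$, by (19).
* If $y<-B$, it is at most $y$, because $y\ge-R^2$.
* If $y>B$ and $T$ is large, it is at most $2y+y^2-c_\psi e^{y/2}$ for some $c_\psi>0$.

Choose $B$ so that the last two bounds are below $-2\log\max\psi-3$. For $\nu=\nu_{K,\gamma}$ we obtain
$$-o(1)\le V-\log v\le\int_\Sigma\psi^2d\pi_0-1-\int\log\psi(\theta)^2\,d\nu-\nu(|y|>B)+o(1).$$

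Given a continuous $g$ on $\Sigma_+$, extend $e^{g/2}$ to a positive $\psi$ whose squared integral outside $\Sigma_+$ is arbitrarily small. With $g=0$, we find that $V-\log v\to0$ and that $|x|/R\to1$ in probability. For general $g$, every subsequential limit $\pi_1$ of the law of $\theta$ satisfies
$$\int g\,d\pi_1\le\int_{\Sigma_+}e^g\,d\pi_0-1.$$
Replacing $g$ by $\pm\delta g$ and letting $\delta\to0$ shows that $\pi_1$ is uniform on $\Sigma_+$. $\blacksquare$

### A.6 Proof of Corollary 6

Each stratum is a fine-grained matrix with row proportions $r_i$. Its gain $G_s$ satisfies $G=\sum_s\pi_sG_s$. Put $b_s=\log(1+K\mu^{(s)}/c)$. In the random assignment of Appendix A.1, give a block the loading vector $l$, and give its features in stratum $s$ the vector $b_sl$. The expected value of $G_s$ then tends to that stratum's functional $\mathcal G$, evaluated at the law of $\sqrt{b_s}\,l$. As before, atoms may be perturbed to be strictly positive.

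In the first case, take $l$ uniform on $\{e_k\}$. This approaches the upper bound $\log K$ in all strata at once. Near-optimal fits are therefore near-optimal in each stratum, and Theorems 1 and 2 apply.

In the second case, choose $a\in[2^{-1/2},1]$ with $d(\min_sb_s,a)>0$. By monotonicity, $d(b_s,a)>0$ for all $s$. Moving a small mass to $a(e_1+e_2)$ raises every limiting $G_s$ above $\log K$. Finally, for a hard clustering the matrix $(z_{ij})$ has at most $K$ distinct non-zero rows, so its gain is at most $\log K$ by Theorem 2(c). $\blacksquare$

### A.7 Proof of Theorem 7

*Lower bound.* Set one column of $\mathbf L$ and of $\mathbf F$ equal to $1$. On the other $K-1$ coordinates, give each block an independent vector $\sqrt\tau\,\mathbf 1_S$, where $S$ is uniform of size
$$m=\Big\lfloor\sqrt{(K-1)\log K/(2\phi(\tau))}\Big\rfloor\sim w.$$
Then $\log z_{ij}\ge-\log C$ everywhere, and $\log z_{ij}\ge\tau m-\log C$ in the blocks. By (18),
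$$\mathbb E\sum_{ij}r_iq_jz_{ij}\le Ce\,(\sqrt K+\varepsilon e^{\tau m})=o(w).$$
Hence $\sup G\ge\sigma\tau w-o(w)$.

*Upper bound.* Let $\sigma_K$ be the retained fraction, let $\nu$ be the law in the statement, and put $E=\sum_{ij}r_iq_jz_{ij}$. The inequality $\log u\le u-1$ gives
$$P_{ij}\log z_{ij}\le P_{ij}\log\frac{2P_{ij}}{r_iq_j}+\frac12r_iq_jz_{ij}.$$
By (5), entries outside the blocks contribute at most $E/2+O(1)$ to the first sum in (2). Entries inside contribute at most $\sigma_K\int|x|^2d\nu+O(1)$.

The margins of $P$ conditioned on the blocks are at most $r/\sigma_K$ and $q/\sigma_K$. Lemma 8 therefore gives $E\ge\sigma_K^2Q(\nu)/C$. With the fixed value $\gamma=\sigma/(4C)$, we obtain, for large $K$,
$$G\le\sigma_K\,\mathcal R(\nu)+O(1).$$

For fixed $\gamma$, equation (4) gives $A\sim\frac12\log K$, and its solution is asymptotic to the $w$ of Theorem 7. Also $\gamma\phi(A)=O(w/A)=o(w)$, so $\mathcal R_*\sim\tau w$. Any fits with $G\ge\sigma\tau w-o(w)$ thus satisfy the hypothesis of Lemma 9. That lemma gives both $G\sim\sigma\tau w$ and the binary structure. $\blacksquare$
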